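\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Mutual information decay for subordinated Lancaster-Sarmanov random fields: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mutual information between two values of a subordinated Lancaster-Sarmanov random field is studied as their distance $r$ increases, for a correlation function $\gamma(r)=\mathcal{O}(r^{-\varrho})$. The main theorem of Angulo and Ruiz-Medina (2022) asserts the order $\mathcal{O}(r^{-m\varrho})$ for every finite-valued subordinating function of rank $m$. In this generality the assertion is false, as a four-valued function of a Gaussian field shows. A corrected theorem is proved by one termwise integration and one Taylor expansion: for every non-constant finite-valued function, mutual information is asymptotic to an explicit positive multiple of $\gamma^{2s}(r)$, where $s$ is the least rank of the indicator of a level set. The asserted order follows whenever $m\leq 2s$, in particular for two-valued functions and for ranks one and two. It fails whenever $m>2s$, provided that $\gamma(r)$ is not $o(r^{-\varrho})$. The asymptotic formula is extended to arbitrary non-constant measurable functions, for Shannon mutual information and for R\'enyi mutual information of order at most two.
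\end{abstract}

\section{Introduction}
\label{sec:intro}

Non-linear transformations of long-range dependent (LRD) processes and fields have been studied for several decades by means of orthogonal expansions (see, e.g., Taqqu, 1975; Dobrushin and Major, 1979; Leonenko, 1999). The index of the first non-constant term, known as the rank of the transformation, determines the decay of the covariance. This mechanism only requires a diagonal expansion of the bivariate densities (Lancaster, 1958; Sarmanov, 1963), which is available for Gaussian and Chi-Square fields, among others.

Angulo and Ruiz-Medina (2022) proposed an informational counterpart of this principle. Let $X$ be a Lancaster-Sarmanov random field with correlation function $\gamma(r)=\mathcal{O}(r^{-\varrho})$, and let $g$ have rank $m$ and take $N<\infty$ values. Their main result, Theorem~1,\footnote{All references are to the arXiv text. The later journal article of Angulo and Ruiz-Medina (2024) has not been compared with it here.} asserts that Shannon mutual information satisfies
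\begin{equation}\label{claim}
I\bigl(g(X(\mathbf{x})),g(X(\mathbf{y}))\bigr)=\mathcal{O}(r^{-m\varrho}),
\quad\mbox{as } r=\|\mathbf{x}-\mathbf{y}\|\to\infty.
\end{equation}
This statement cannot be proved as it stands, because it admits counterexamples. The obstruction is that relabelling the values of $g$ leaves mutual information unchanged, while it can change the rank.

The present work gives a short proof of a corrected statement. Under the same hypotheses, mutual information is asymptotic to $\frac12\kappa^2\gamma^{2s}(r)$, where $s\leq m$ is the least rank of the indicator of a level set of $g$, and $\kappa\in(0,1]$ is explicit. This yields (\ref{claim}) when $m\leq2s$, with a better exponent when $m<2s$. It refutes (\ref{claim}) when $m>2s$, provided that $\gamma(r)$ is not $o(r^{-\varrho})$. The separate upper and lower estimates of the original argument are replaced by a single Taylor expansion, whose linear term vanishes. No result of that paper is used.

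The ingredients are known. In the Gaussian case, $s$ is the Hermite rank of a class of indicator functions, used by Dehling and Taqqu (1989) for empirical processes. It is also the `generative exponent' of Damian et al.\ (2024), who expand the $\chi^2$-information between a Gaussian variable and its transform in the conditional expectations $\zeta_k$ used below, and observe that $s$ can be smaller than $m$. The quadratic behavior of mutual information near independence is classical. See Li (1990) and Herzel and Gro{\ss}e (1995) for symbolic sequences, and Huang et al.\ (2019) for general finite alphabets. The closest argument is that of Lin and Tegmark (2017), who combine this behavior with an eigenfunction expansion for Markov chains. The contribution here is to apply these ideas to (\ref{claim}) and to determine its range of validity.

Section~\ref{sec:prel} fixes the notation and defines the two ranks. The corrected theorem is proved in subsection~\ref{sec:shannon}. General state spaces and R\'enyi mutual information are treated in subsection~\ref{sec:renyi}, and the counterexamples are given in subsection~\ref{sec:examples}; the proof of the corrected theorem depends on neither. Section~\ref{sec:conclusion} contains closing comments.

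\section{Preliminaries}
\label{sec:prel}

Throughout, $X=\{X(\mathbf{z}),\ \mathbf{z}\in\mathbb{R}^d\}$ is a homogeneous and isotropic second-order random field with marginal law $\mu(du)=p(u)\,du$. We write $r=\|\mathbf{x}-\mathbf{y}\|$, and $\gamma=\gamma(r)$ for the correlation between $X(\mathbf{x})$ and $X(\mathbf{y})$.

\subsection{Lancaster-Sarmanov fields and ranks}

The field $X$ is of \emph{Lancaster-Sarmanov} type if, for some complete orthonormal system $\{e_k,\ k\geq0\}$ of $L^2(\mu)$ with $e_0\equiv1$, the pair $(X(\mathbf{x}),X(\mathbf{y}))$ has density
\begin{equation}\label{LS}
1+\sum_{k=1}^{\infty}\gamma^k(r)\,e_k(u)\,e_k(v)
\end{equation}
with respect to $\mu\otimes\mu$. This is assumed from now on. It is only used when $|\gamma|<1$, in which case the series converges in $L^2(\mu\otimes\mu)$ and may be integrated term by term.

\medskip
\noindent\textbf{Assumption I.} For some $\varrho\in(0,d)$, $\gamma(r)=\mathcal{O}(r^{-\varrho})$ as $r\to\infty$.
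\medskip

\noindent The exponent $\varrho$ is called \emph{exact} if, moreover, $\limsup_{r\to\infty}r^{\varrho}|\gamma(r)|>0$.

Let $g$ be a real Borel function which is not $\mu$-a.e.\ constant. Put $Y(\mathbf{z})=g(X(\mathbf{z}))$, and let $\eta$ be the law of $Y(\mathbf{z})$. For $g\in L^2(\mu)$, the \emph{rank} of $g$ is\footnote{This is the usual definition, and the one intended by Angulo and Ruiz-Medina (2022). Their wording, taken literally, would give $m=1$ for every $g$. With that reading, (\ref{claim}) follows at once from Theorem~\ref{th1}.}
\[
m=\min\{k\geq1:\ C_k^g\neq0\},\qquad C_k^g=\int g\,e_k\,d\mu .
\]
Define $\zeta_k(y)=E[e_k(X(\mathbf{z}))\mid Y(\mathbf{z})=y]$, so that
\begin{equation}\label{zeta}
\int_B\zeta_k\,d\eta=\int_{g^{-1}(B)}e_k\,d\mu\quad\mbox{for every Borel set }B.
\end{equation}
By Jensen's inequality, $\|\zeta_k\|_{L^2(\eta)}\leq1$. The \emph{level rank} $s$ of $g$ and the constant $\kappa$ are given by
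\[
s=\min\{k\geq1:\ \zeta_k\neq0\mbox{ in }L^2(\eta)\},\qquad
\kappa=\int\zeta_s^2\,d\eta\in(0,1].
\]
By (\ref{zeta}), $s$ is the least rank of a non-constant indicator $1_{g^{-1}(B)}$, and it is finite because $\{e_k\}$ is complete. For $g\in L^2(\mu)$, the identity $C_k^g=\int y\,\zeta_k(y)\,\eta(dy)$ shows that $s\leq m$.

When $Y(\mathbf{z})$ takes values $g_1,\dots,g_N$ with positive probabilities $p_1,\dots,p_N$, the number $\zeta_k(g_i)$ is the $\mu$-average of $e_k$ over the level set $A_i=g^{-1}(g_i)$. Then $s$ is the least rank of the functions $1_{A_i}$, and
\begin{equation}\label{kappa}
\kappa=\sum_{i=1}^N\frac1{p_i}\left(\int_{A_i}e_s\,d\mu\right)^2 .
\end{equation}

\subsection{Information measures}

If $(Y(\mathbf{x}),Y(\mathbf{y}))$ has density $L$ with respect to $\eta\otimes\eta$, its Shannon mutual information and its R\'enyi mutual information of order $q>0$, $q\neq1$, are
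\[
I=I_1=\int L\ln L\;d(\eta\otimes\eta),\qquad
I_q=\frac1{q-1}\ln\int L^q\,d(\eta\otimes\eta),
\]
with $0\ln0=0$.

\section{Mutual information at large distances}

The expansion (\ref{LS}) passes to the subordinated field, where it starts at the level rank. We write $(\zeta\otimes\zeta)(y,y')=\zeta(y)\zeta(y')$.

\begin{lemma}\label{lem}
If $|\gamma|<1$, the pair $(Y(\mathbf{x}),Y(\mathbf{y}))$ has a density $1+\Delta$ with respect to $\eta\otimes\eta$, where
\[
\int\Delta\,d(\eta\otimes\eta)=0,\qquad
\bigl\|\Delta-\gamma^s\,\zeta_s\otimes\zeta_s\bigr\|_{L^2(\eta\otimes\eta)}
\leq\frac{|\gamma|^{s+1}}{1-|\gamma|}.
\]
\end{lemma}

\begin{proof}
Put $\Delta=\sum_{k\geq s}\gamma^k\zeta_k\otimes\zeta_k$. Each $\zeta_k\otimes\zeta_k$ has norm at most one, so the series converges in $L^2(\eta\otimes\eta)$ and the inequality holds. Integrating (\ref{LS}) over $g^{-1}(B)\times g^{-1}(B')$ and using (\ref{zeta}), we obtain
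\[
P[Y(\mathbf{x})\in B,\ Y(\mathbf{y})\in B']=\int_{B\times B'}(1+\Delta)\,d(\eta\otimes\eta)
\]
for all Borel sets $B,B'$. Thus $1+\Delta$ is the joint density, and its integral is one.
\end{proof}

\subsection{Shannon mutual information for finite state spaces}
\label{sec:shannon}

\begin{theorem}\label{th1}
Let $X$ be a Lancaster-Sarmanov random field satisfying \textbf{Assumption I}. Suppose that $Y(\mathbf{z})=g(X(\mathbf{z}))$ is non-constant with finitely many values, and that $g$ has level rank $s$. Then, as $r\to\infty$,
\begin{equation}\label{main}
I(Y(\mathbf{x}),Y(\mathbf{y}))=\frac{\kappa^2}{2}\,\gamma^{2s}(r)+\mathcal{O}\bigl(|\gamma(r)|^{2s+1}\bigr).
\end{equation}
In particular, $I(Y(\mathbf{x}),Y(\mathbf{y}))=\mathcal{O}(r^{-2s\varrho})$.
\end{theorem}

\begin{proof}
By \textbf{Assumption I}, $\gamma\to0$. Each point $(g_i,g_j)$ has a fixed positive mass $p_ip_j$ under $\eta\otimes\eta$, so Lemma~\ref{lem} gives
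\[
\Delta_{ij}:=\Delta(g_i,g_j)=\gamma^s\zeta_s(g_i)\zeta_s(g_j)+\mathcal{O}(|\gamma|^{s+1}),
\qquad \sum_{i,j}p_ip_j\Delta_{ij}=0 .
\]
Since $(1+t)\ln(1+t)=t+t^2/2+\mathcal{O}(|t|^3)$ as $t\to0$, and $3s\geq2s+1$,
\begin{align*}
I(Y(\mathbf{x}),Y(\mathbf{y}))
&=\sum_{i,j}p_ip_j(1+\Delta_{ij})\ln(1+\Delta_{ij})\\
&=\frac12\sum_{i,j}p_ip_j\Delta_{ij}^2+\mathcal{O}(|\gamma|^{3s})\\
&=\frac{\gamma^{2s}}2\Bigl(\sum_ip_i\,\zeta_s^2(g_i)\Bigr)^2+\mathcal{O}(|\gamma|^{2s+1}).
\end{align*}
The last sum equals $\kappa$.
\end{proof}

The order asserted in (\ref{claim}) can now be decided by comparing exponents.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{th1}, let $g$ have rank $m$ and take $N$ values.
\begin{enumerate}
\item[(i)] If $m\leq2s$, then (\ref{claim}) holds. This is always the case when $N=2$ or $m\leq2$.
\item[(ii)] If $m>2s$ and $\varrho$ is exact, then (\ref{claim}) fails.
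\end{enumerate}
\end{corollary}

\begin{proof}
If $m\leq2s$, then $r^{-2s\varrho}\leq r^{-m\varrho}$ for $r\geq1$. This covers $m\leq2$, because $s\geq1$. If $N=2$, both level set indicators are non-constant affine functions of $g$, so that $s=m$. For (ii), equation (\ref{main}) and $\kappa>0$ give $\limsup_{r\to\infty}r^{2s\varrho}I(Y(\mathbf{x}),Y(\mathbf{y}))>0$, which excludes (\ref{claim}).
\end{proof}

\begin{remark}
The original proof begins by writing the probability of each product of level sets as an integral of (\ref{LS}) with the terms $1\leq k<m$ omitted. This step amounts to assuming that $s=m$. Under that additional hypothesis, Theorem~\ref{th1} gives twice the exponent in (\ref{claim}). The original proof also argues for a matching lower bound. By (\ref{main}), when $|\gamma(r)|\asymp r^{-\varrho}$, mutual information has precise order $r^{-m\varrho}$ if and only if $m=2s$.
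\end{remark}

\subsection{General state spaces and R\'enyi mutual information}
\label{sec:renyi}

When the state space is infinite, $\Delta$ need not be uniformly small. Dominated convergence then takes the place of the Taylor remainder, a standard device in the local study of divergences.

\begin{theorem}\label{th2}
Let $X$ be a Lancaster-Sarmanov random field satisfying \textbf{Assumption I}, and let $g$ be a Borel function, not $\mu$-a.e.\ constant, of level rank $s$. For $0<q\leq2$,
\[
I_q(Y(\mathbf{x}),Y(\mathbf{y}))=\Bigl(\frac{q\,\kappa^2}{2}+o(1)\Bigr)\gamma^{2s}(r),
\quad\mbox{as } r\to\infty .
\]
If $g$ takes finitely many values, this holds for every $q>0$.
\end{theorem}

\begin{proof}
Both sides vanish when $\gamma=0$, so let $0<|\gamma|<1$. Define a continuous function $\psi_q$ on $[-1,\infty)$ by $\psi_q(0)=q/2$ and
\[
t^2\psi_q(t)=
\begin{cases}
\dfrac{(1+t)^q-1-qt}{q-1},& q\neq1,\\[2mm]
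(1+t)\ln(1+t)-t,& q=1.
\end{cases}
\]
For $q\leq2$, this function is bounded. For finite-valued $g$, we have $0\leq1+\Delta\leq1/\min_ip_i$. In both cases, $\psi_q(\Delta)$ is bounded uniformly in $r$.

With integrals taken against $\eta\otimes\eta$, put $J=\int\Delta^2\psi_q(\Delta)$ and $Z=\zeta_s\otimes\zeta_s$. By Lemma~\ref{lem}, as $\gamma\to0$ we have $\Delta/\gamma^s\to Z$ in $L^2$. Hence $(\Delta/\gamma^s)^2\to Z^2$ in $L^1$, and $\psi_q(\Delta)\to q/2$ in measure. Dominated convergence gives
\[
\gamma^{-2s}J=\int Z^2\psi_q(\Delta)+o(1)\longrightarrow\frac q2\int Z^2=\frac{q\,\kappa^2}2 .
\]
Finally, since $\int\Delta=0$, we have $I_1=J$ and, for $q\neq1$,
\[
I_q=\frac{\ln(1+(q-1)J)}{q-1}=(1+o(1))\,J. \qedhere
\]
\end{proof}

\begin{remark}
For $g(u)=u$ we have $\zeta_k=e_k$ and $s=\kappa=1$. Thus $I_q(X(\mathbf{x}),X(\mathbf{y}))=\mathcal{O}(r^{-2\varrho})$ for $0<q\leq2$. This contains Lemma~1 of Angulo and Ruiz-Medina (2022). It also gives, for these $q$, the order $\mathcal{O}(r^{-q\varrho})$ in their Theorem~2, without the moment condition imposed there. For $q>2$ and exact $\varrho$, that order is impossible: $I_q$ is non-decreasing in $q$ by Jensen's inequality, and (\ref{LS}) gives $I_2(X(\mathbf{x}),X(\mathbf{y}))=-\ln(1-\gamma^2)\geq\gamma^2$.
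\end{remark}

\subsection{Examples and counterexamples}
\label{sec:examples}

Let $X$ be a standard Gaussian field with $\gamma(r)=(1+r^2)^{-\varrho/2}$, $0<\varrho<d$. This is a correlation function in every dimension, being a mixture of the functions $e^{-ar^2}$, $a>0$. \textbf{Assumption I} holds with exact exponent. By Mehler's formula, (\ref{LS}) holds with $e_k=\mathcal{H}_k/\sqrt{k!}$, where $\mathcal{H}_k$ are the Hermite polynomials. Denote by $\phi$ and $\Phi$ the standard normal density and distribution function, and recall that $\mathcal{H}_k\phi=-(\mathcal{H}_{k-1}\phi)'$.

\paragraph{Excursion sets.}
For $g=1_{[\nu,\infty)}$ we have $C_1^g=\phi(\nu)\neq0$, so $s=m=1$. From (\ref{kappa}) and (\ref{main}),
\[
I(Y(\mathbf{x}),Y(\mathbf{y}))\sim\frac12\left[\frac{\phi^2(\nu)}{\Phi(\nu)(1-\Phi(\nu))}\right]^2r^{-2\varrho}.
\]

\paragraph{A counterexample to (\ref{claim}).}
Let $\tau=\sqrt{2\ln3}$, so that $\phi(\tau)=\phi(0)/3$, and put
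\[
g(u)=\begin{cases}\operatorname{sgn}u,&|u|\leq\tau,\\ -2\operatorname{sgn}u,&|u|>\tau.\end{cases}
\]
Then $Y(\mathbf{z})$ takes the four values $\pm1,\pm2$ almost surely. Since $g$ is odd, $C_2^g=0$, and for odd $k$,
\[
\int g\,\mathcal{H}_k\,\phi\,du
=2\bigl[\mathcal{H}_{k-1}(0)\phi(0)-3\mathcal{H}_{k-1}(\tau)\phi(\tau)\bigr]
=2\phi(0)\bigl[\mathcal{H}_{k-1}(0)-\mathcal{H}_{k-1}(\tau)\bigr].
\]
This equals $0$ for $k=1$ and $-2\phi(0)\tau^2$ for $k=3$. Hence $m=3$. On the other hand, the indicator of the level set $\{g=-2\}=(\tau,\infty)$ has rank one, so $s=1$. By Theorem~\ref{th1}, mutual information is asymptotic to a positive multiple of $r^{-2\varrho}$, whereas (\ref{claim}) asserts the order $\mathcal{O}(r^{-3\varrho})$.

This failure can also be checked without Theorem~\ref{th1}. The sign of $X(\mathbf{z})$ is a function of $Y(\mathbf{z})$, and the signs at $\mathbf{x}$ and $\mathbf{y}$ have correlation $c=(2/\pi)\arcsin\gamma$. The data processing and Pinsker inequalities give $I(Y(\mathbf{x}),Y(\mathbf{y}))\geq c^2/2\geq2\gamma^2/\pi^2$.

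\medskip
The next result shows that the condition `$N=2$ or $m\leq2$' in Corollary~\ref{cor} cannot be weakened in terms of $N$ and $m$ alone.

\begin{proposition}\label{prop}
For every Lancaster-Sarmanov random field and all integers $N,m\geq3$, there is a function $g$ with $N$ values, rank $m$ and level rank $1$. If \textbf{Assumption I} holds with exact exponent, then (\ref{claim}) fails for this $g$.
\end{proposition}

\begin{proof}
We use the following theorem of Dvoretzky et al.\ (1951). Given finite atomless signed measures $\lambda_0,\dots,\lambda_m$ and measurable functions $w_1,\dots,w_N\geq0$ with sum one, there is a measurable partition $A_1,\dots,A_N$ such that $\lambda_k(A_i)=\int w_i\,d\lambda_k$ for all $i$ and $k$.

Bounded functions are dense in $L^2(\mu)$. Their image under the linear map $h\mapsto(C_0^h,\dots,C_m^h)$ is therefore a dense subspace of $\mathbb{R}^{m+1}$, hence the whole space. Choose bounded $h_1,h_m$ with $C_k^{h_j}=\delta_{jk}$ for $j\in\{1,m\}$ and $0\leq k\leq m$. For small $\varepsilon>0$, the functions
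\[
w_1=\tfrac1N+\varepsilon(h_1-h_m),\quad
w_2=\tfrac1N-2\varepsilon h_1,\quad
w_3=\tfrac1N+\varepsilon(h_1+h_m),
\]
and $w_i=1/N$ for $i>3$, are non-negative with sum one. Apply the theorem to the atomless measures $d\lambda_k=e_k\,d\mu$, and put $g=i$ on $A_i$. Each $A_i$ has probability $1/N$. Up to index $m$, the coefficients of $g$ are those of $\sum_ii\,w_i=(N+1)/2+2\varepsilon h_m$, so $g$ has rank $m$. Since $\int_{A_2}e_1\,d\mu=-2\varepsilon\neq0$, we have $s=1$. The last assertion follows from Corollary~\ref{cor}(ii).
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under \textbf{Assumption I}, Shannon mutual information for a non-constant subordinated Lancaster-Sarmanov field decays as $\gamma^{2s}(r)$, with $s$ the level rank. The usual rank $m$, which governs the covariance, does not determine this rate. For functions with $N\geq2$ values and rank $m$, the order $\mathcal{O}(r^{-m\varrho})$ holds for all such fields and functions if and only if $N=2$ or $m\leq2$. In particular, it remains a valid upper bound for the excursion set indicators that motivated the original study. The functional spatiotemporal setting, examined there by simulation, has not been considered here.

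\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Angulo, J.M., Ruiz-Medina, M.D. (2022). Macroscale structural complexity analysis of subordinated spatiotemporal random fields. arXiv:2212.12209.

Angulo, J.M., Ruiz-Medina, M.D. (2024). Informational assessment of large scale self-similarity in nonlinear random field models. \emph{Stoch. Environ. Res. Risk Assess.} 38, 17--31.

Damian, A., Pillaud-Vivien, L., Lee, J.D., Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Dehling, H., Taqqu, M.S. (1989). The empirical process of some long-range dependent sequences with an application to $U$-statistics. \emph{Ann. Statist.} 17, 1767--1783.

Dobrushin, R.L., Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete} 50, 27--52.

Dvoretzky, A., Wald, A., Wolfowitz, J. (1951). Relations among certain ranges of vector measures. \emph{Pacific J. Math.} 1, 59--74.

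Herzel, H., Gro{\ss}e, I. (1995). Measuring correlations in symbol sequences. \emph{Physica A} 216, 518--542.

Huang, S.-L., Makur, A., Wornell, G.W., Zheng, L. (2019). On universal features for high-dimensional learning and inference. arXiv:1911.09105.

Lancaster, H.O. (1958). The structure of bivariate distributions. \emph{Ann. Math. Statist.} 29, 719--736.

Leonenko, N.N. (1999). \emph{Limit Theorems for Random Fields with Singular Spectrum}. Kluwer, Dordrecht.

Li, W. (1990). Mutual information functions versus correlation functions. \emph{J. Stat. Phys.} 60, 823--837.

Lin, H.W., Tegmark, M. (2017). Criticality in formal languages and statistical physics. arXiv:1606.06737; published in \emph{Entropy} 19, 299.

Sarmanov, O.V. (1963). Investigation of stationary Markov processes by the method of eigenfunction expansion. \emph{Selected Transl. Math. Statist. Probab.} 4, 245--269.

Taqqu, M.S. (1975). Weak convergence to fractional Brownian motion and to the Rosenblatt process. \emph{Z. Wahrsch. Verw. Gebiete} 31, 287--302.

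\endgroup
\end{document}
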